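\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator{\re}{Re}

\title{\bf\Large A SHORT DERIVATION OF THE REACHABLE SETS OF A TWO LEVEL QUANTUM SYSTEM WITH BOUNDED TRANSVERSE CONTROL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Albertini and D'Alessandro describing the reachable sets in $SU(2)$ of a two level quantum system whose control field ranges in the plane orthogonal to the drift and has bounded Euclidean norm. The first row of the evolution, multiplied by a uniformly rotating phase, is a curve on the unit sphere whose speed is given by the Pythagorean theorem. This confines the $(1,1)$ entry to a family of half planes, and the tightest of these constraints provides a control which reaches the target. The proof needs neither the Maximum Principle, nor an existence theorem for optimal controls, nor a comparison among extremals.
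\end{abstract}

\section{Introduction}

In \cite{AD}, Albertini and D'Alessandro found how to steer $N$ independently controlled qubits to prescribed final conditions at the earliest common time. Each qubit has a constant drift and a control in the orthogonal plane, with bounded Euclidean norm. Because of the drift, a target which is available at one time may be unavailable later, so one needs the set reachable at {\it exactly} time $T$. The main result, \cite[Theorem 1]{AD}, describes this set. Once the drift is removed, a matrix is reachable if and only if its $(1,1)$ entry lies in the part of the unit disc cut off by an explicit curve ${\cal F}_T$, the {\it optimal frontline} of Romano \cite{Rom}.

The proof in \cite{AD} obtains the candidate optimal trajectories from the Pontryagin Maximum Principle (PMP), as in \cite{AD0,Rom}. It then has to decide which candidates are optimal, and this takes a long analysis of the possible intersections of the curves formed by their endpoints. One can also approach the theorem through the known formulas for the sub-Riemannian distance on $SU(2)$. These rest either on a similar selection among geodesics \cite{BZ,BR,CMV} or on heat kernel asymptotics \cite{BB,BW}.

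Our aim is to prove the whole theorem with no selection step. We establish a one parameter family of inequalities satisfied by {\it every} trajectory, and we optimize over the parameter. The first order condition at the maximum is exactly the equation of the frontline, which shows that the bound is attained. Apart from calculus, the only input is that great circles minimize length on a sphere.

The plan is the following. Section \ref{Model} fixes the notation and discusses earlier proofs and the ideas we share with them. Section \ref{Mintime} computes the minimum time for the driftless system and contains the core of the argument. The theorem is stated and proved in section \ref{Reach}, and applied to $N$ qubits in section \ref{Sync}. The appendix, which is not needed for the theorem, recovers the intersection lemma of \cite{AD} as a consequence.

\section{The control problem and its earlier solutions}\label{Model}

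Let $\sigma_z:=\mathrm{diag}(1,-1)$ and, for $v\in\mathbb C$, let
$A(v):=\left(\begin{smallmatrix}0&v\\-\bar v&0\end{smallmatrix}\right)$.
The system with drift and the associated driftless system on $SU(2)$ are
\begin{align}
\dot X&=(i\sigma_z+A(u))X, & X(0)&={\bf 1},\label{drift}\\
\dot U&=A(v)U, & U(0)&={\bf 1}.\label{nodrift}
\end{align}
The controls $u,v$ are measurable complex functions with modulus at most $\gamma>0$.\footnote{In the notation of \cite{AD}, $u=-u_y+iu_x$ and $v=-v_y+iv_x$, so that $A(v)=2(v_x\tilde\sigma_x+v_y\tilde\sigma_y)$ and $i\sigma_z=2\tilde\sigma_z$. Our time is the variable $t=\tau/2$ in which their Theorem 1 is stated.} We write ${\cal R}(T)$ and ${\cal R}_U(T)$ for the sets of possible values of $X(T)$ and $U(T)$. Since
\begin{equation}\label{conj}
e^{i\alpha\sigma_z}A(v)e^{-i\alpha\sigma_z}=A(e^{2i\alpha}v),\qquad \alpha\in\mathbb R,
\end{equation}
the two systems correspond under
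\begin{equation}\label{picture}
X(t)=e^{it\sigma_z}U(t),\qquad u(t)=e^{2it}v(t).
\end{equation}

For $0<T\le\pi/\gamma$, the {\bf frontline} ${\cal F}_T$ is the curve $x+iy$ given by
\begin{equation}\label{front}
\begin{aligned}
x&=\cos(\omega T)\cos(aT)+\tfrac{\omega}{a}\sin(\omega T)\sin(aT),\\
y&=\sin(\omega T)\cos(aT)-\tfrac{\omega}{a}\cos(\omega T)\sin(aT),
\end{aligned}
\end{equation}
with $a:=\sqrt{\omega^2+\gamma^2}$ and $|\omega|\le\sqrt{\pi^2/T^2-\gamma^2}$. In the variables $L=\gamma T$ and $s=\omega T$, the point (\ref{front}) is
\begin{equation}\label{zL}
z_L(s):=e^{is}\Big(\cos\rho-is\,\frac{\sin\rho}{\rho}\Big),\qquad \rho:=\sqrt{L^2+s^2},
\end{equation}
and the range of the parameter is $\rho\le\pi$, that is, $|s|\le s_L:=\sqrt{\pi^2-L^2}$. We use (\ref{zL}) for all $L\ge0$ and $s\in\mathbb R$, reading $\frac{\sin\rho}{\rho}$ as $1$ at $\rho=0$.

We rescale time in the same way. Let ${\cal B}(L)$ be the set of values $U(1)$ obtained in (\ref{nodrift}) with $|v|\le L$. Replacing $v(t)$ by $Tv(Tt)$ gives
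\begin{equation}\label{scale}
{\cal R}_U(T)={\cal B}(\gamma T).
\end{equation}

The set ${\cal B}(L)$ is a ball for the standard sub-Riemannian distance on $SU(2)$. Boscain and Rossi \cite{BR} determined the cut locus of this metric and gave a formula for the distance, later corrected by Berestovskii and Zubareva \cite{BZ} (see also \cite{CMV}). The treatment in \cite{BZ} is the most elementary one we know. It takes as input the existence of minimizers and the classification of geodesics, discards the long geodesics by analyticity, and inverts the endpoint map in five cases with four monotonicity lemmas. For diagonal targets, the lower bound on the distance is the {\it isoholonomic inequality}, which is also derived from the equations of a minimizer in \cite{HS}.

The work closest to ours is that of Baudoin and Bonnefont \cite{BB} and of Baudoin and Wang \cite{BW}, who express the subelliptic heat kernel through the Riemannian one and read off the distance by steepest descent. The function maximized in (\ref{ell}) below is, after a shift of the variable, the phase function of \cite[Lemma 3.9]{BW} on the imaginary axis. Their splitting of the Laplacian is the operator counterpart of our identity (\ref{pyth}). The idea of writing a squared distance as the supremum of such a function was developed for step two nilpotent groups by Li \cite{Li}, and distance formulas on other Lie groups are the subject of the recent preprint \cite{BHY}. The trajectories in Proposition \ref{upper} are classical (see \cite[Section 2.3]{BR} for their history). Thus we do not claim the value of the distance or the optimal controls as new. Our contribution is the direct proof, which uses no result from these papers.

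\section{A formula for the minimum time function}\label{Mintime}

Let $\Delta$ be the closed unit disc in $\mathbb C$. For $z\in\Delta$, define
\begin{equation}\label{ell}
\theta_z(s):=\arccos\re(e^{-is}z)\in[0,\pi],\qquad
\ell(z):=\sqrt{\max_{s\in\mathbb R}\big(\theta_z(s)^2-s^2\big)}.
\end{equation}
The function being maximized is continuous in $(z,s)$, nonnegative at $s=0$ and negative for $|s|>\pi$. So the maximum is attained in $[-\pi,\pi]$, and $\ell:\Delta\to[0,\pi]$ is continuous. We shall see that $\ell(z)/\gamma$ is the minimum time for system (\ref{nodrift}) to reach a matrix with $(1,1)$ entry $z$. We begin with the lower bound.

\begin{proposition}\label{lower}
If a matrix in ${\cal B}(L)$ has $(1,1)$ entry $z$, then $\ell(z)\le L$.
\end{proposition}

\begin{proof}
Let $p(t)$ and $q(t)$ be the first and second rows of a trajectory $U(t)$, with $|v|\le L$, which ends at this matrix. They are orthonormal in $\mathbb C^2$, and (\ref{nodrift}) gives $\dot p=vq$. Fix $s\in\mathbb R$. The Lipschitz curve $g(t):=e^{-ist}p(t)$ lies on the unit sphere of $\mathbb C^2=\mathbb R^4$, and almost everywhere
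\begin{equation}\label{pyth}
\dot g=e^{-ist}(vq-isp),\qquad \|\dot g\|^2=|v|^2+s^2\le L^2+s^2.
\end{equation}
The real scalar product of $g(0)=(1,0)$ and $g(1)$ is $\re(e^{-is}z)$, so the angle between them is $\theta_z(s)$. This angle is at most the length of $g$.\footnote{For completeness: $h:=\re\langle g(0),g\rangle$ satisfies $|\dot h|=|\re\langle g(0)-hg,\dot g\rangle|\le\sqrt{1-h^2}\,\|\dot g\|$. Hence $|\frac{d}{dt}\arccos(\lambda h)|\le\|\dot g\|$ for $0<\lambda<1$. Integrate and let $\lambda\to1$.} Hence $\theta_z(s)^2\le L^2+s^2$ for every $s$.
\end{proof}

Next, we check that the points (\ref{zL}) are reached by rotating controls.

\begin{proposition}\label{upper}
Let $L\ge0$ and $s\in\mathbb R$. The endpoints $U(1)$ given by the controls
\begin{equation}\label{control}
v(t)=Le^{i(2st+\phi)},\qquad \phi\in\mathbb R,
\end{equation}
are exactly the matrices in $SU(2)$ with $(1,1)$ entry $z_L(s)$.
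\end{proposition}

\begin{proof}
Put $M:=A(Le^{i\phi})-is\sigma_z$. By (\ref{conj}), $U(t)=e^{ist\sigma_z}e^{tM}$ solves (\ref{nodrift}) with the control (\ref{control}). Since $M^2=-\rho^2{\bf 1}$, we have $e^M=\cos\rho\,{\bf 1}+\frac{\sin\rho}{\rho}M$, and the first row of $U(1)$ is
\begin{equation}\label{row}
\Big(z_L(s),\ e^{i(s+\phi)}L\,\frac{\sin\rho}{\rho}\Big).
\end{equation}
As $\phi$ varies, this runs over all unit vectors with first component $z_L(s)$. A matrix in $SU(2)$ is determined by its first row.
\end{proof}

The following observation links the two propositions.

\begin{proposition}\label{critical}
Let $z\in\Delta$, let $L:=\ell(z)$, and let $s$ attain the maximum in (\ref{ell}). Then $|s|\le s_L$ and $z=z_L(s)$.
\end{proposition}

\begin{proof}
By the choice of $L$ and $s$, we have $\rho=\sqrt{L^2+s^2}=\theta_z(s)\le\pi$. Thus $|s|\le s_L$ and $e^{-is}z=\cos\rho+i\eta$ with $\eta$ real. We must show that
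\begin{equation}\label{eta}
\eta=-s\,\frac{\sin\rho}{\rho}.
\end{equation}
If $0<\rho<\pi$, then $\theta_z$ is differentiable at $s$. As $\frac{d}{ds}\re(e^{-is}z)=\eta$, its derivative is $-\eta/\sin\rho$. At a maximum we have $\rho\,\theta_z'(s)=s$, which is (\ref{eta}). If $\rho\in\{0,\pi\}$, then $|z|\le1$ forces $\eta=0$. The right hand side of (\ref{eta}) also vanishes, because $\rho=0$ implies $s=0$.
\end{proof}

\begin{corollary}\label{ball}
For every $L\ge0$, a matrix in $SU(2)$ with $(1,1)$ entry $z$ belongs to ${\cal B}(L)$ if and only if $\ell(z)\le L$. Moreover, for $0\le L\le\pi$,
\begin{equation}\label{level}
\{z\in\Delta:\ \ell(z)=L\}=\{z_L(s):\ |s|\le s_L\}.
\end{equation}
\end{corollary}

\begin{proof}
Necessity is Proposition \ref{lower}. By Propositions \ref{critical} and \ref{upper}, the matrix belongs to ${\cal B}(\ell(z))$, which is contained in ${\cal B}(L)$ when $\ell(z)\le L$.

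In (\ref{level}), the inclusion $\subseteq$ is Proposition \ref{critical}. Conversely, let $z=z_L(s)$ with $\rho\le\pi$. Propositions \ref{upper} and \ref{lower} give $z\in\Delta$ and $\ell(z)\le L$. By (\ref{zL}) we have $\theta_z(s)=\rho$, so $\ell(z)^2\ge\rho^2-s^2=L^2$.
\end{proof}

\section{The reachable sets in the unit disc}\label{Reach}

We now know that ${\cal R}_U(T)$ is described by $\ell\le\gamma T$ and ${\cal F}_T$ by $\ell=\gamma T$. It remains to put this in geometric terms. The next statement is \cite[Theorem 1]{AD}, together with the description of the region which accompanies it there.

\begin{theorem}\label{main}
Let $\gamma>0$ and $0<T<\pi/\gamma$. The curve ${\cal F}_T$ in (\ref{front}) is symmetric about the real axis and has its endpoints on the unit circle. Its complement in $\Delta$ has exactly two connected components, a right one $\Omega_+\ni1$ and a left one $\Omega_-\ni-1$, and ${\cal F}_T$ is the boundary of each of them relative to $\Delta$.

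The reachable set ${\cal R}_U(T)$ of system (\ref{nodrift}) consists of the matrices in $SU(2)$ whose $(1,1)$ entry lies in the region
\[
{\cal K}_T:=\Omega_+\cup{\cal F}_T .
\]
This region is convex and increases with $T$. For $T=\pi/\gamma$ the curve reduces to the point $-1$, and for $T\ge\pi/\gamma$ we have ${\cal R}_U(T)=SU(2)$.
\end{theorem}

Set ${\cal K}_0:=\{1\}$, and ${\cal K}_T:=\Delta$ for $T\ge\pi/\gamma$. Then (\ref{picture}) gives the result with drift.

\begin{corollary}\label{withdrift}
For $T\geq 0$, a matrix in $SU(2)$ with $(1,1)$ entry $P$ belongs to ${\cal R}(T)$ if and only if $e^{-iT}P\in{\cal K}_T$, that is, $\ell(e^{-iT}P)\le\gamma T$.
\end{corollary}

\begin{remark}
With $L=\gamma T$, each value $|s|\le s_L$ in the proof of Proposition \ref{lower} confines the $(1,1)$ entry to the half plane $\re(e^{-is}z)\ge\cos\rho$. The frontline is the envelope of the lines bounding these half planes. This is the picture behind the proof below.
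\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $L=\gamma T\in(0,\pi)$. From (\ref{zL}), $z_L(-s)=\overline{z_L(s)}$ and $z_L(\pm s_L)=-e^{\pm is_L}$, which gives the first assertion. By (\ref{level}), $\Delta\setminus{\cal F}_T$ is the disjoint union of the relatively open sets $\Omega_+:=\{\ell<L\}$ and $\Omega_-:=\{\ell>L\}$. We check that both are connected.

We have $\ell(z)<L$ if and only if $\theta_z(s)<\rho$ for all $s$. This is automatic when $\rho>\pi$, so
\[
\Omega_+=\bigcap_{|s|\le s_L}\{z\in\Delta:\ \re(e^{-is}z)>\cos\rho\}.
\]
This set is convex, and it contains $1$ because $|s|<\rho\le\pi$. In the same way,
\[
\Omega_-=\bigcup_{|s|<s_L}\{z\in\Delta:\ \re(e^{-is}z)<\cos\rho\}.
\]
The set with index $s$ in this union is convex and contains $-e^{is}$. These points form an arc through $-1$, so $\Omega_-$ is connected.

The relative boundaries of $\Omega_\pm$ lie in ${\cal F}_T$ because $\ell$ is continuous. Conversely, if $|s|<s_L$, then (\ref{level}) gives $\ell(z_{L'}(s))=L'$ for all $L'$ near $L$. Hence $z_L(s)$ belongs to both boundaries. Boundaries are closed, so the endpoints of ${\cal F}_T$ belong to them too.

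Finally, ${\cal K}_T=\{\ell\le\gamma T\}$ describes ${\cal R}_U(T)$ by (\ref{scale}) and Corollary \ref{ball}. It increases with $T$, and it is convex as the closure of $\Omega_+$. The assertions for $T\ge\pi/\gamma$ follow from $s_\pi=0$, $z_\pi(0)=-1$ and $\ell\le\pi$.
\end{proof}

\section{Application to the synchronization of $N$ qubits}\label{Sync}

Consider $N$ copies of (\ref{drift}) with independent controls, bounds $\gamma_1,\dots,\gamma_N>0$, and targets with first rows $(P_j,Q_j)$. By Corollary \ref{withdrift}, the earliest time at which all targets can be reached together is
\begin{equation}\label{Tstar}
T^*=\min\{T\ge0:\ \ell(e^{-iT}P_j)\le\gamma_jT\ \text{ for } j=1,\dots,N\}.
\end{equation}
The minimum exists, since the set is closed and contains $\pi/\min_j\gamma_j$. This is the time sought by the algorithm of \cite[Section 5]{AD}. If $T^*>0$, Propositions \ref{upper} and \ref{critical}, together with (\ref{picture}) and the rescaling of time, give optimal controls as follows.

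\begin{enumerate}
\item For each $j$, put $L_j:=\ell(e^{-iT^*}P_j)$ and let $s_j$ attain the corresponding maximum in (\ref{ell}).
\item Following (\ref{row}), put $\phi_j:=\arg Q_j-T^*-s_j$. If $Q_j=0$, any $\phi_j$ will do.
\item Apply to system $j$ the control
\[
u_j(t)=\frac{L_j}{T^*}\exp\Big(2i\Big(1+\frac{s_j}{T^*}\Big)t+i\phi_j\Big),\qquad 0\le t\le T^*.
\]
\end{enumerate}

These controls are admissible by (\ref{Tstar}). By Proposition \ref{lower}, $L_j/T^*$ is the smallest bound with which system $j$ can be at its target at time $T^*$.

\section*{Appendix: Intersections of the frontlines}

The proof in \cite{AD} rests on their Lemma 4.3, which has three parts: distinct frontlines are disjoint, a frontline has no self intersections, and it does not meet its own continuation to $|s|>s_L$. We have used none of these facts. The first is immediate from (\ref{level}). The other two follow from the case of equality in Proposition \ref{lower}.

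Let $0<L\le\pi$ and $|s|\le s_L$. Suppose that a control with $|v|\le L$ leads at time $1$ to the $(1,1)$ entry $z_L(s)$. We claim that it has the form (\ref{control}) almost everywhere, with this value of $s$.

Indeed, the curve $g$ in (\ref{pyth}) has speed at most $\rho$, and its endpoints are at spherical distance $\rho$. So $|v|=L$ almost everywhere, and $g$ is a shortest path with constant speed $\rho$. It is therefore the arc of great circle
\[
g(t)=\cos(\rho t)\,(1,0)+\frac{\sin(\rho t)}{\rho}\,\dot g(0).
\]
In particular $p$ and $q$ are smooth, and so is $v=\dot p\,q^\dagger$ after a change on a null set. Writing $v(0)=Le^{i\phi}$, we get $\dot g(0)=(-is,Le^{i\phi})$ from (\ref{pyth}). Thus $g(t)$ is the first row of $e^{tM}$, with $M$ as in Proposition \ref{upper}, and $U(t)=e^{ist\sigma_z}e^{tM}$. This proves the claim.

Now suppose that $z_L(s')=z_L(s)$ for some real $s'$. By Proposition \ref{upper}, the claim applies to the control $Le^{2is't}$, and it gives $s'=s$. This excludes both self intersections and intersections with the continuation.

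\end{document}
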